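# On-line Prediction with Experts in Reserve: A Short Proof that Binomial Weighting Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic master algorithm predicts bits with the help of $N$ experts, one of which errs at most $k$ times. Cesa-Bianchi, Freund, Helmbold and Warmuth proved that for large $N$ their Binomial Weighting algorithm is within one mistake of optimal, and is exactly optimal for all but a vanishing fraction of the values of $N$. Their proof depends on Spencer's solution of Ulam's game with lies. We give a self-contained proof consisting of one greedy packing and one count. It also lowers the required number of experts from doubly exponential in $k$ to $2^{O(k^3\log^2 k)}$.

**Keywords:** Expert advice, mistake bounds, binomial weights, liar games, adaptive covering codes.

## 1. Introduction

This paper concerns the prediction of a boolean sequence, one bit per trial. In each trial $N$ experts announce their guesses, a deterministic master algorithm announces its own, and the outcome is revealed. The master knows that some expert will be wrong at most $k$ times, and it tries to minimize its own worst-case number of mistakes.

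Cesa-Bianchi, Freund, Helmbold and Warmuth (1996) introduced the Binomial Weighting algorithm BW for this problem. A short halving argument bounds its mistakes. The hard result, their Theorem 5, is that for large $N$ no master can beat BW by more than one mistake, and usually none can beat it at all. This is the theorem we reprove.

The original proof translates the problem into a chip game, plays $k$ opening rounds, trims the position until its weight is a power of two, and invokes the main theorem of Spencer (1992). The difficulty lies in that theorem. Spencer halves the weight of Berlekamp (1968) exactly in every round, correcting each imbalance with *pennies*, the chips that have no mistakes left. He must then show, through the successive phases of the game, that the pennies never run out. Ellis, Ponomarenko and Yan (2005) study the same problem as the "pathological liar game" and relate it to coverings of the cube. For general $k$ they too invoke Spencer's theorem.

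The constructions closest to ours come from searching with two batches of questions. One first asks for the digits of the unknown number, and then packs Hamming balls for the surviving candidates. Cicalese, Mundici and Vaccaro (2002) obtain optimal two-batch search when the number of candidates is a large power of two. Dumitriu and Spencer (2005) and Ellis and Nyman (2009) treat general channels, and the latter also construct coverings. These coverings exceed the volume bound by a factor $1+o(1)$, whereas the theorem here allows only an additive excess of $2^k$. For searching with a single lie, Osthus and Watkinson (2008) give a short argument that is optimal for powers of two. Vorobyev, Lebedev, Lebedev and Deppe (2023) show that in the one-lie case three batches are as good as full adaptivity.

We borrow the two-batch layout, the greedy packing argument of Gilbert (1952), and the use of the first $k$ rounds to create pennies, which appears in Spencer's work and in the original proof. The step we have not found elsewhere is to keep these first pennies out of the packing altogether. Their absence leaves enough room to absorb the rounding error of the two-batch method. At the end there are at most as many uncovered sequences as pennies in reserve, so each such sequence gets its own penny. Nothing has to be balanced or tracked from round to round, and no outside result is used.

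Section 2 states the theorem, recalls the upper bound, and proves the lower bound. Section 3 contains concluding remarks.

**Notation.** Logarithms are binary. We write $\binom{m}{\le k}=\sum_{j=0}^k\binom mj$, which is $0$ for $k<0$. For $m\ge1$,

$$\binom{m}{\le k}=\binom{m-1}{\le k}+\binom{m-1}{\le k-1}.\tag{1}$$

For binary words, $\oplus$ is bitwise addition modulo 2 and $|e|$ is the number of ones in $e$. A Hamming ball of radius $b$ in $\{0,1\}^m$ has $\binom m{\le b}\le(m+1)^b$ points.

As in Cesa-Bianchi et al. (1996), an expert is any function from the past observations, past outcomes and current observation to $\{0,1\}$. Our experts use only the past outcomes. The *error pattern* of such an expert on an outcome sequence $y\in\{0,1\}^q$ is the word $e\in\{0,1\}^q$ whose ones mark the trials in which it errs. For a given expert, every $e$ arises from exactly one $y$, since $e$ determines the outcomes one after another.

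## 2. Optimality of Binomial Weighting

Let $\mathrm{WC}_A(N,k)$ be the largest number of mistakes made by master $A$, over all sets of $N$ experts and all sequences on which some expert errs at most $k$ times. Let $\mathrm{WC}(N,k)$ be its minimum over deterministic masters. Put

$$J(k,q)=2^q\Big/\binom q{\le k}.$$

As a function of $q$, this starts at 1, is nondecreasing by (1), and tends to infinity. Hence each $N\ge1$ determines a unique $q$ with

$$J(k,q)\le N<J(k,q+1).\tag{2}$$

**THEOREM 1** *For every $k\ge0$ there is an $N_k$ such that, for all $N>N_k$ and for $q$ given by (2):*

1. $q-1\le \mathrm{WC}(N,k)\le \mathrm{WC}_{\mathrm{BW}}(N,k)\le q$.
2. *If $N\ge J(k,q)+2^k$, then* $\mathrm{WC}(N,k)=\mathrm{WC}_{\mathrm{BW}}(N,k)=q$.

*Moreover, one can take $N_k=2^{O(k^3\log^2k)}$ as $k\to\infty$.*

Apart from the last sentence, this is Theorem 5 of Cesa-Bianchi et al. (1996), with the values made explicit. Their threshold is of order $2^{2^k}$.

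### 2.1. The upper bound

The argument of this subsection is due to Cesa-Bianchi et al. and works for every $N$. We include it to keep the proof complete.

Let $q$ satisfy (2). Suppose that BW has erred in $\ell\le q$ trials so far, and that a given expert erred in $j$ of those trials. The expert's weight is then $\binom{q+1-\ell}{\le k-j}$. Following (1), it casts $\binom{q-\ell}{\le k-j}$ votes for its own prediction and $\binom{q-\ell}{\le k-j-1}$ votes for the other bit. BW follows the majority of the votes.

**LEMMA 1** *If (2) holds, then* $\mathrm{WC}_{\mathrm{BW}}(N,k)\le q$.

**Proof:** When BW errs, each expert's new weight is the number of votes it cast for the true outcome. The total weight therefore falls to at most half its value. In the other trials it is unchanged. After $q+1$ mistakes it would be at most $N/J(k,q+1)<1$. Yet the best expert would then have weight $\binom0{\le k-j}=1$, because $j\le k$. ∎

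Their comparison with exponential weights follows at once. For $0<\beta<1$ we have $2^q\le N\binom q{\le k}\le N(1+\beta)^q\beta^{-k}$. Thus $q$ is at most $(\log N+k\log\frac1\beta)/\log\frac2{1+\beta}$, the Weighted Majority bound of Littlestone and Warmuth (1994).

### 2.2. A lower bound based on reserve experts

A family of experts *covers* $\{0,1\}^q$ if on each outcome sequence of length $q$ some member errs at most $k$ times. Fix $k,q\ge1$ and put

$$V=\binom q{\le k},\qquad n=\lceil 2^{q-k}/V\rceil,\qquad r=\lceil2\log V\rceil .$$

We assume that

$$q\ge k+2k(r+1)^2.\tag{3}$$

For fixed $k$ this holds for all large $q$, because $r=O(\log q)$.

**THEOREM 2** *If (3) holds, then $\{0,1\}^q$ can be covered by $2^kn$ experts.*

We split the trials into a first batch of length $t=q-r$ and a second batch of length $r$. By (3), $t\ge k+2$. Let $a=\lceil2^r/V\rceil$. Then $aV<2^r+V$, and $a\ge V$ by the choice of $r$. Subtracting gives the key inequality

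$$a(V-1)<2^r.\tag{4}$$

Call a word $e\in\{0,1\}^q$ *regular* if $|e|\le k$ and $e$ does not begin with $k$ ones. The second condition excludes only $1^k0^{q-k}$, so there are $V-1$ regular words.

Number the experts $0,\dots,2^kn-1$. The *name* $z_i\in\{0,1\}^t$ of expert $i$ consists of the $t$ lowest binary digits of $i$, least significant first. Names have two properties.

* **(A)** For each word of length $k$, exactly $n$ experts have a name beginning with it.
* **(B)** At most $a$ experts share a name. Indeed, $2^{t-k}a$ is an integer no smaller than $2^{q-k}/V$, so $2^kn\le2^ta$.

In the first batch each expert will predict the bits of its name. For $u\in\{0,1\}^t$, call expert $i$ *active at $u$* if $z_i\oplus u$ is a prefix of a regular word. Its *budget* at $u$ is $k-|z_i\oplus u|$.

**LEMMA 2** *For each $u\in\{0,1\}^t$, the experts active at $u$ can be given pairwise disjoint Hamming balls in $\{0,1\}^r$ whose radii are their budgets.*

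**Proof:** We place the balls one at a time, in order of nonincreasing radius.

Suppose the next ball has positive radius. An earlier ball has some radius $b\ge1$ at least as large, so it forbids only centers within distance $2b$ of its own. There are at most $(r+1)^{2b}$ of these. By (B), at most $a\binom t{k-b}\le a\binom q{k-b}$ experts have budget $b$. Also, $\binom q{j-1}\le\frac k{q-k}\binom qj$ for $1\le j\le k$. By (3) and (4), the number of forbidden centers is therefore at most

$$a\sum_{b=1}^k\binom q{k-b}(r+1)^{2b}\le a\binom qk\sum_{b=1}^k\left(\frac{k(r+1)^2}{q-k}\right)^{b}\le a\binom qk\le a(V-1)<2^r .$$

So a center is available.

Suppose the next ball has radius zero. The size of expert $i$'s ball equals the number of regular words beginning with $z_i\oplus u$. By (B), each regular word is counted in this way by at most $a$ experts. The sizes of all the balls thus sum to at most $a(V-1)<2^r$, and a free point remains. ∎

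**Proof of Theorem 2:** We first define the experts provisionally. Expert $i$ predicts $z_i$ in the first batch. After seeing the outcomes $u$ of that batch, it predicts the center of its ball from Lemma 2 if it is active at $u$, and predicts zeros otherwise.

Say that an expert *owns* $y\in\{0,1\}^q$ if its error pattern on $y$ is regular. Write $y=uv$ with $u$ of length $t$. An owner of $y$ is active at $u$, and its ball contains $v$. Since the balls are disjoint, no sequence has two owners.

Fix $w\in\{0,1\}^k$. We count the owned sequences that begin with $w$. Each pair $(i,e)$ of an expert and a regular error pattern determines one owned sequence. Different pairs determine different sequences, because owners are unique. The sequence begins with $w$ exactly when $z_i$ begins with $w\oplus(e_1\cdots e_k)$. By (A), this happens for $n$ experts for each of the $V-1$ choices of $e$. Hence the number of *unowned* sequences beginning with $w$ is

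$$2^{q-k}-n(V-1)\le n .$$

By (A) again, exactly $n$ experts have names beginning with the complement of $w$. These are the *reserves* for $w$. Assign a different reserve to each unowned sequence $y$ beginning with $w$, and change that reserve as follows: if the first $k$ outcomes are $w$, it goes on to predict the remaining bits of $y$. It now makes exactly $k$ mistakes on $y$.

Do this for every $w$. Each expert is a reserve for only one $w$, so the changes do not conflict. An expert is changed only on sequences where it errs in all of the first $k$ trials, and it owns none of those. Thus every owned sequence is still covered by its owner, and every other sequence is covered by a reserve. ∎

**Proof of Theorem 1:** Suppose that at most $N$ experts cover $\{0,1\}^m$. Add arbitrary experts until there are $N$, making them distinct through their predictions after trial $m$. Against any deterministic master, choose each of $m$ outcomes opposite to the master's prediction. The master errs $m$ times, while some expert errs at most $k$ times. So $\mathrm{WC}(N,k)\ge m$.

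If $k=0$, then $N\ge2^q$, and one expert per sequence gives a cover of $\{0,1\}^q$. With Lemma 1 this proves both parts.

Let $k\ge1$. Since $V\le(q+1)^k$, we have $r+1\le4k\log(q+1)$, so the right side of (3) is at most $33k^3\log^2(q+1)$. Hence (3) holds for every length $q\ge q_k$, for some integer $q_k=O(k^3\log^2(2k))$. Take $N_k=2^{q_k+1}$. If $N>N_k$, then (2) gives $2^{q+1}>N_k$, so $q-1\ge q_k$. Theorem 2 therefore applies to both lengths $m=q$ and $m=q-1$. It uses $2^k\lceil J(k,m)/2^k\rceil<J(k,m)+2^k$ experts, so

$$N\ge J(k,m)+2^k\quad\Longrightarrow\quad \mathrm{WC}(N,k)\ge m\qquad(m=q-1,\ q).\tag{5}$$

Part 2 follows from Lemma 1 and the case $m=q$.

For part 1, note that (3) implies $q\ge4k$. Thus $\binom{q-1}j=(1-\frac jq)\binom qj\ge\frac34\binom qj$ for $j\le k$, which gives $J(k,q-1)\le\frac23J(k,q)$. Also, $J(k,q)\ge2^{q-r}\ge2^{k+2}$. Consequently

$$N\ge J(k,q)\ge J(k,q-1)+\tfrac13J(k,q)\ge J(k,q-1)+2^k .$$

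Now apply (5) with $m=q-1$, together with Lemma 1. ∎

## 3. Conclusions

The optimality of Binomial Weighting can be proved without analyzing Ulam's game. Rounding the number of experts per name up to $a$ overfills the cube of the second batch by fewer than $V$ points. Withholding a single error pattern frees $a\ge V$ points, so a greedy packing succeeds. The experts that exhibit the withheld pattern then cover whatever is left.

Spencer's theorem also treats arbitrary starting positions with enough pennies. We have neither used nor reproved that more general statement. We have not optimized the threshold $N_k$, and we do not know its true order of growth.

## References

Berlekamp, E.R. (1968). Block coding for the binary symmetric channel with noiseless, delayless feedback. In *Error-Correcting Codes*. Wiley.

Cesa-Bianchi, N., Freund, Y., Helmbold, D.P. & Warmuth, M.K. (1996). On-line prediction and conversion strategies. *Machine Learning*, 25:71–110.

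Cicalese, F., Mundici, D. & Vaccaro, U. (2002). Least adaptive optimal search with unreliable tests. *Theoretical Computer Science*, 270:877–893.

Dumitriu, I. & Spencer, J. (2005). The two-batch liar game over an arbitrary channel. *SIAM Journal on Discrete Mathematics*, 19.

Ellis, R.B. & Nyman, K.L. (2009). Two-batch liar games on a general bounded channel. arXiv:0903.4866.

Ellis, R.B., Ponomarenko, V. & Yan, C.H. (2005). The Rényi–Ulam pathological liar game with a fixed number of lies. *Journal of Combinatorial Theory, Series A*, 112. arXiv:math/0407504.

Gilbert, E.N. (1952). A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522.

Littlestone, N. & Warmuth, M.K. (1994). The weighted majority algorithm. *Information and Computation*, 108:212–261.

Osthus, D. & Watkinson, R. (2008). A simple solution to Ulam's liar game with one lie. *Elemente der Mathematik*, 63:97–101.

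Spencer, J. (1992). Ulam's searching game with a fixed number of lies. *Theoretical Computer Science*, 95:307–321.

Vorobyev, I., Lebedev, A., Lebedev, V. & Deppe, C. (2023). Correcting one error in channels with feedback. arXiv:2301.01848.
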